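# The Coulomb Logarithm as a Minimax Limit for Learned Field Solvers in Randomly Loaded Particle Simulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest trajectory error that a learned field solver can guarantee for the three-dimensional periodic Vlasov–Poisson system over a fixed time interval. The $N$ particles are independent samples of a $C^s$ initial density, $s\ge3$, with bounded velocities, and the solver knows this density only through the particles. On every non-empty bounded open set of such densities, the minimax error is of order $\sqrt{\ln N/N}$. Hence no architecture and no amount of training gives the Monte Carlo rate uniformly on such a set. The particle-in-Fourier method with cutoff wave number $N^{1/(2s+4)}$, integrated exactly in time or with small enough steps, attains the minimax error up to a factor $1+o(1)$. If almost no pair of colliding characteristics meets again, the leading constant is given explicitly by Landau's diffusion matrix, with Coulomb logarithm $\ln N/(2s+4)$.

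## 1. Introduction

Particle methods for kinetic plasmas sample the initial distribution and move the samples in a field computed from their positions. The sampling noise in this field deflects the particles, much as collisions would. Shape functions, filters and sparse grids all reduce the noise at the price of a bias.

The NEOPIC framework of Muralikrishnan et al. [1] makes the whole map from the particles to the field a learned object. For independently sampled particles, Theorem 3 of [1] bounds the expected distance $e$ between the computed and the exact trajectories by
$$\mathbb E\,e\le C\big(N^{-1/2}+\Delta t^2+\varepsilon_{\rm NN}\big)\tag{1}$$
in every dimension $d\le3$. Here $\varepsilon_{\rm NN}$ is the model error, and $C$ depends on the network. For a fixed network the bound does not tend to zero, so convergence requires networks that change with $N$. Such networks could also learn to remove noise in ways that no linear filter can.

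This raises the question of *how small the trajectory error can be made when the field solver is completely free, and whether learning can improve on a classical solver.* We answer it in three dimensions, for independent samples of $C^s$ densities ($s\ge3$) with bounded velocities and for any fixed final time. The contributions are the following.

1. **The error of particle-in-Fourier (PIF)** (Section 4). Let the cutoff wave number $m$ lie between $N^{1/(2s+4)}$ and $N^\beta$, with $\beta<1/3$. In continuous time, the error is $(\sigma_m+O(1))/\sqrt N$ in mean square, where $\sigma_m$ is an explicit quantity of order $\sqrt{\ln m}$.

2. **A matching lower bound** (Section 5). Consider any method that sees the initial density only through the sample. In the worst case over any open set of densities, its error is asymptotically at least that of PIF with $m=\lceil N^{1/(2s+4)}\rceil$, including the constant. Thus (1) cannot be turned into a locally uniform $O(N^{-1/2})$ bound. Since NEOPIC contains PIF, this also identifies the minimax error of NEOPIC.

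3. **The value of the constant** (Section 3 and Appendix A). In the absence of recollisions, the optimal error is asymptotic to
$$\big(\sqrt{D_x}+\sqrt{D_v}\big)\sqrt{\frac{\ln N}{(2s+4)N}},\tag{2}$$
where $D_x$ and $D_v$ are integrals of Landau's diffusion matrix along the solution. The condition holds for short times, and for all times if the data depend on one space coordinate only.

### 1.1. Related work

For smooth forces, fluctuations of order $N^{-1/2}$ go back to Braun and Hepp [2]. For the Coulomb force cut off at distance $N^{-\beta}$, $\beta<1/3$, Lazarovici and Pickl [3] bound the trajectory error by $N^{-\beta}$. He and Lin [4] recently treated the force without cutoff in $\mathbb R^3$ and obtained a mean squared error of at most $N^{-1+\varepsilon}$, with high probability, on a short time interval. These are upper bounds for particular dynamics. We know of no earlier lower bound that applies to all field solvers.

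The bias and variance of the instantaneous field have been analysed for softened forces [5], particle-in-cell schemes [6] and sparse grids [7]. Hernquist and Barnes [8] compared the collisionality of different $N$-body solvers numerically. The Coulomb logarithm and the diffusion matrix are due to Landau [9], and the decay of force correlations used in Appendix A is due to Chandrasekhar [10]. Collisional corrections for smooth potentials are derived rigorously in [11].

Our proofs adapt three known tools: the half-derivative gain from velocity averaging [12, 13], the discrete $L^r$ stability argument for vortex methods [14, 15], and the integration by parts behind the van Trees inequality [16]. The closest statistical analogue is Wicksell's problem, where the optimal rate is also $\sqrt{\ln N/N}$ and the smoothness enters only the constant [17]. In our problem the quantity to be estimated is the flow of a nonlinear equation, evaluated at the sample itself.

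Section 2 fixes the setting, and Section 3 studies the response of the characteristics to a change of the field. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2. The Vlasov–Poisson system and particle methods

### 2.1. Setting and notation

Let $\mathbb T^3=[-\pi,\pi)^3$, $z=(x,v)\in\mathbb T^3\times\mathbb R^3$ and $\hat\mu_k=\int e^{-ik\cdot x}d\mu$. For a coupling constant $\kappa>0$ and $\rho=\int f\,dv$, the system is
$$\partial_tf+v\cdot\nabla_xf+\kappa E\cdot\nabla_vf=0,\qquad E=\mathcal E[\rho],\qquad \mathcal E[\mu]=\frac1{(2\pi)^3}\sum_{k\ne0}\frac{-ik}{|k|^2}\hat\mu_ke^{ik\cdot x}.\tag{3}$$

Fix $T,R>0$ and an integer $s\ge3$, and put $\Omega=\mathbb T^3\times\{|v|\le R\}$. Let $\mathcal P^s$ be the set of $C^s$ probability densities on phase space that are supported in $\Omega$, with the $C^s$ metric. It is complete. Its $C^\infty$ elements are dense, as one sees by contracting the velocities and mollifying.

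**Assumptions.**

- **(A1)** *Data.* The initial density $f_0$ belongs to a non-empty bounded open set $\mathcal U\subset\mathcal P^s$.
- **(A2)** *Sampling.* The initial particles $Z_1,\dots,Z_N$ are independent with density $f_0$.

We use the classical existence theory [18]: the solution is global, and its velocity support on $[0,T]$ is bounded uniformly over $\mathcal U$. The usual propagation of regularity then bounds $f(t)$ and $E(t)$ in $C^s$.

Let $\Phi_{t,\tau}=(X_{t,\tau},V_{t,\tau})$ be the characteristic flow from time $\tau$ to time $t$, and write $\Phi_t=\Phi_{t,0}=(X_t,V_t)$. The flow is symplectic, hence volume preserving, and its derivatives of orders $1,\dots,s$ are bounded.

We write $L^pH^a$ for $L^p(0,T;H^a(\mathbb T^3))$, and likewise $L^pC^j$. The symbol $\#$ denotes the push-forward. For particle vectors,
$$\|c\|_{N,r}=\Big(\frac1N\sum_p|c_p|^r\Big)^{1/r},\qquad \|c\|_N=\|c\|_{N,2}.$$
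A superscript $\bullet\in\{x,v\}$ selects the position or velocity components. Constants may depend on $\kappa,T,R,s$ and $\mathcal U$, and $N$ is always taken large enough.

### 2.2. Methods and their error

A *method* is a measurable map from $(Z_1,\dots,Z_N)$ to final positions and velocities $(x_p,v_p)_{p\le N}$. It may use an independent random input whose law does not depend on $f_0$. This covers every field solver, time integrator and offline training procedure, chosen with full knowledge of $N$, $T$ and $\mathcal U$. As in [1], the error is
$$e=e^x+e^v,\qquad e^x=\|(x_p-X_TZ_p)_p\|_N,\qquad e^v=\|(v_p-V_TZ_p)_p\|_N,$$
with the periodic distance in $e^x$.

For $m\ge2$, let $\Pi_m$ be the projection onto the modes $|k|_\infty<m$, and let $K_m=\Pi_m\mathcal E[\delta_0]$. The PIF method [19] in continuous time is
$$\dot x_p=v_p,\qquad \dot v_p=\frac\kappa N\sum_qK_m(x_p-x_q).\tag{4}$$
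Summing Fourier coefficients gives $K_m(0)=0$ and
$$\|K_m\|_{C^j}\le C_jm^{j+2},\quad \|K_m\|^2_{L^2}\le Cm,\quad \|K_m\|^2_{H^{-1/2}}\le C\ln m,\quad \|K_m\|_{H^{-1}}\le C.\tag{5}$$

### 2.3. The deflection kernel

Adding a field $F$ to $E$ changes the flow, to first order, by
$$\mathcal L_tF(z)=\kappa\int_0^tM_{t,\tau}(z)F(\tau,X_\tau z)\,d\tau,\qquad M_{t,\tau}(z)=(\partial_v\Phi_{t,\tau})(\Phi_\tau z)\in\mathbb R^{6\times3}.$$
The deflection of the characteristic from $z$ by a unit charge on the characteristic from $z'$ is therefore
$$\Gamma_{m,t}(z,z')=\kappa\int_0^tM_{t,\tau}(z)K_m(X_\tau z-X_\tau z')\,d\tau .$$
Its centred version is
$$h_{m,t}(z,z')=\Gamma_{m,t}(z,z')-\int\Gamma_{m,t}(z,z'')f_0(z'')\,dz''.$$
We set $\sigma_m^\bullet(f_0)=\|\Gamma^\bullet_{m,T}\|_{L^2(f_0\otimes f_0)}$ and
$$\sigma_m=\sigma_m^x+\sigma_m^v,\qquad m_N=\lceil N^{1/(2s+4)}\rceil,\qquad e_N^{\rm opt}(f_0)=\frac{\sigma_{m_N}(f_0)}{\sqrt N}.\tag{6}$$
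Corollary 1 will justify the last notation.

## 3. Properties of the linear response

**Lemma 1 (Averaging along characteristics).** *Assume (A1).*

*(i) If $a(t,\cdot)$ is bounded in $C^2$ uniformly in $t$, then*
$$\Big\|\int_0^Ta(t,z)\,u(t,X_tz)\,dt\Big\|_{L^2(\Omega)}\le C_a\|u\|_{L^2H^{-1/2}}.$$
*In particular, $\|\mathcal L_tF\|_{L^2(\Omega)}\le C\|F\|_{L^2H^{-1/2}}$.*

*(ii) For $g\in L^2(\Omega)$, $\ \|X_{t\#}g\|_{L^2H^{1/2}}\le C\|g\|_{L^2(\Omega)}$.*

*(iii) $\|E\|_{L^2H^{s+3/2}}\le C$.*

*Proof.* (i) Multiply $a$ by a velocity cutoff equal to one on $\Omega$. By splitting $[0,T]$, it suffices to treat an interval of small fixed length. For $t,t'$ in this interval and functions $u,u'$ on $\mathbb T^3$, put
$$B(u,u')=\int a(t,z)a(t',z)\,u(X_tz)\,u'(X_{t'}z)\,dz=\iint b(x,v)\,u(X_{t,t'}(x,v))\,u'(x)\,dx\,dv.$$
Here $b$ is bounded in $C^2$ and has bounded support. Volume preservation gives $|B(u,u')|\le C\|u\|_{L^2}\|u'\|_{L^2}$.

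Let $\tau=t-t'$. The integral form of the characteristics gives $\partial_vX_{t,t'}=\tau(\mathrm{Id}+O(\tau))$ in $C^2$. Hence, for any function $U$,
$$(\nabla U)\circ X_{t,t'}=\tau^{-1}P\,\nabla_v(U\circ X_{t,t'}),$$
with a matrix $P$ that is bounded in $C^2$. Two integrations by parts in $v$ yield
$$|B(\operatorname{div}\nabla U,u')|\le C\tau^{-2}\|U\|_{L^2}\|u'\|_{L^2}.$$

Now split $u=\sum_{j\ge0}u_j$ into dyadic frequency blocks in $x$. By the two bounds on $B$ and symmetry,
$$|B(u_j(t),u_l(t'))|\le C\min\big(1,(2^{\max(j,l)}\tau)^{-2}\big)\|u_j(t)\|_{L^2}\|u_l(t')\|_{L^2}.$$
Young's inequality in time, followed by Schur's test in $(j,l)$, bounds the squared norm in (i) by
$$C\sum_{j,l}2^{-\max(j,l)}\|u_j\|_{L^2L^2}\|u_l\|_{L^2L^2}\le C\sum_j2^{-j}\|u_j\|^2_{L^2L^2}\le C\|u\|^2_{L^2H^{-1/2}}.$$

(ii) This is the dual of (i) with $a=1$.

(iii) For $|\alpha|\le s$, the function $\partial_x^\alpha f$ is transported by $\Phi$ with source $S_\alpha=-\kappa[\partial_x^\alpha,E\cdot\nabla_v]f$. The source contains at most $s$ derivatives of $E$ and of $f$, so it is bounded. Duhamel's formula gives
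$$\partial^\alpha_x\rho(t)=X_{t\#}\partial_x^\alpha f_0+\int_0^tX_{t\#}\big(S_\alpha(\tau)\circ\Phi_\tau\big)\,d\tau.$$
By (ii) and Minkowski's inequality, $\rho$ is bounded in $L^2H^{s+1/2}$. The operator $\mathcal E$ gains one more derivative. ∎

**Lemma 2 (Perturbed flows).** *Assume (A1). Let $F$ and $\nabla_xF$ be continuous, let $\Phi^F$ be the flow of the field $E+F$, and let $\Delta_t=X_t^F-X_t$, lifted to $\mathbb R^3$.*

*(i) Pointwise, $|\Delta_t|\le C\|F\|_{L^1C^0}$ and*
$$|\Phi^F_t-\Phi_t-\mathcal L_tF|\le C\int_0^t\big(|\Delta_\tau|+\|F(\tau)\|_{C^1}\big)|\Delta_\tau|\,d\tau.$$

*(ii) If $\|F\|_{L^1C^1}\le1$, then*
$$\|X^F_{t\#}f_0-X_{t\#}f_0\|_{H^{-1}}\le C\int_0^t\|F(\tau)\|_{H^{-1}}d\tau.$$
*For $F$ of any size and smooth $\phi$,*
$$\Big|\int\nabla\phi(X_tz)\cdot\mathcal L^x_tF(z)\,f_0(z)\,dz\Big|\le C\|\phi\|_{H^1}\|F\|_{L^1H^{-1}}.\tag{7}$$

*(iii) The fields of two data $f_0,\tilde f_0\in\mathcal U$ satisfy $\|\tilde E-E\|_{L^\infty C^j}\le C\|\tilde f_0-f_0\|_{C^j}$ for $j=0,1$.*

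*Proof.* (i) We have $\ddot\Delta=\kappa[E(X+\Delta)-E(X)+F(X+\Delta)]$, and Gronwall's inequality gives the first bound. The bracket equals
$$\nabla E(X)\Delta+F(X)+O\big(|\Delta|^2+\|F(t)\|_{C^1}|\Delta|\big),$$
so variation of constants gives the second.

(ii) Let $\psi(\tau)=\phi\circ X^F_{t,\tau}$. Differentiating $\iint\psi f$ in $\tau$ and integrating by parts in $v$, we obtain
$$\int\phi\,d\big(X^F_{t\#}f_0-X_{t\#}f_0\big)=-\kappa\int_0^t\!\int F(\tau,x)\cdot\Big(\int\psi\,\nabla_vf\,dv\Big)dx\,d\tau.$$
The flow $\Phi^F$ is uniformly Lipschitz and volume preserving, and $f$ is bounded in $C^2$ with bounded support. The inner integral is therefore bounded in $H^1$ by $C\|\phi\|_{H^1}$, which proves the first claim. For (7), replace $F$ by $\theta F$, divide by $\theta$, and let $\theta\to0$ using (i).

(iii) The difference $\tilde f-f$ is transported by $\Phi$ with source $-\kappa(\tilde E-E)\cdot\nabla_v\tilde f$. Since $\mathcal E$ has an integrable kernel and the velocities are bounded, $\|\tilde E-E\|_{C^j}\le C\|\tilde f-f\|_{C^j}$ at each time. Gronwall's inequality concludes the proof. ∎

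**Lemma 3 (Kernel bounds).** *Assume (A1), and let $h$ be $\Gamma_{m,t}$ or $h_{m,t}$. Then for all $z,z'\in\Omega$,*
$$|h(z,z)|\le C,\qquad |h(z,z')|\le Cm^2,\qquad \|h(z,\cdot)\|^2_{L^2(\Omega)}+\|h(\cdot,z')\|^2_{L^2(\Omega)}\le C\ln m.$$
*The integral operator with kernel $h$ on $L^2(f_0)$ has norm at most $C$.*

*Proof.* The centring term is $\mathcal L_t\Pi_mE$. It is bounded because $\|\Pi_mE\|_{C^0}\le C\|E\|_{H^2}$, so it suffices to treat $\Gamma_{m,t}$. The pointwise bounds follow from $K_m(0)=0$ and (5).

For fixed $z'$, apply Lemma 1(i) to the field $K_m(x-X_\tau z')$. For fixed $z$, apply it with $a=1$ to $M_{t,\tau}(z)K_m(X_\tau z-x)\mathbf 1_{\tau<t}$. In both cases (5) gives the bound $C\ln m$.

Finally, the operator is $\varphi\mapsto\mathcal L_t\Pi_m\mathcal E[X_{\tau\#}(\varphi f_0)]$, which is bounded by Lemma 1(i) and (ii). ∎

The following condition is needed only to evaluate the constant.

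- **(A3)** *No recollisions.* For almost every $(t,x,v,w)$ with $f(t,x,v)f(t,x,w)>0$, there is no $t'\in[0,T]\setminus\{t\}$ with $X_{t',t}(x,v)=X_{t',t}(x,w)$.

**Proposition 1 (The Coulomb logarithm).** *Assume (A1).*

*(i) For $2\le n\le m$,*
$$c\sqrt{\ln m}-C\le\sigma_m\le C\sqrt{\ln m},\qquad |\sigma_m^\bullet-\sigma_n^\bullet|\le C\sqrt{1+\ln(m/n)}.$$

*(ii) Under (A3), $(\sigma^\bullet_m)^2/\ln m\to D_\bullet$ as $m\to\infty$, where*
$$D_\bullet=\frac{\kappa^2}{4\pi}\int_0^T\!\!\iiint\frac{\big|\partial_v\Phi^\bullet_{T,t}(x,v)\,P_{v-w}\big|_{\rm F}^2}{|v-w|}\,f(t,x,v)f(t,x,w)\,dx\,dv\,dw\,dt.\tag{8}$$
*Here $P_u$ is the orthogonal projection onto $u^\perp$ and $|\cdot|_{\rm F}$ is the Frobenius norm. In particular, $e_N^{\rm opt}$ is asymptotic to (2).*

*(iii) Condition (A3) holds if $\kappa T^2\sup\|\nabla E\|<\pi^2$. It holds for every $T$ if $f_0$ depends on $x$ through at most one coordinate.*

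*Proof.* Parts (ii) and (iii) are proved in Appendix A. The upper bounds in (i) follow as in Lemma 3, using $\|K_m-K_n\|^2_{H^{-1/2}}\le C(1+\ln(m/n))$.

For the lower bound, write $K_m=-\nabla G_m$ with $G_m$ of mean zero, and put
$$S(z,z')=\int_0^TG_m(X_tz-X_tz')\,dt,\qquad U(z,z')=\int_0^T(\operatorname{div}K_m)(X_tz-X_tz')\,dt.$$
Let $J$ be the standard symplectic matrix. From $(D\Phi_t)^{-1}J=J(D\Phi_t)^\top$ we get $\Gamma_{m,T}=\kappa\,D\Phi_T\,J\,\nabla_zS$. Hence $|\nabla_zS|\le C|\Gamma_{m,T}|$.

Expanding in the nonzero retained modes $k$ and $l$,
$$\iint SU\,f_0\otimes f_0=\frac1{(2\pi)^6}\sum_{k,l}\frac1{|k|^2}\int_0^T\!\!\int_0^T\Big|\int e^{i(k\cdot X_t-l\cdot X_{t'})}f_0\,dz\Big|^2dt\,dt'.$$
All terms are nonnegative. For $l=k$ and $|t-t'|\le c/|k|$, the inner integral has modulus at least $1/2$. The sum is thus at least $c\sum_k|k|^{-3}\ge c\ln m$.

On the other hand, let $a_j(t,z)=(D\Phi_t)^{-1}(\mathbf e_j,0)$ be the pull-back of $\partial_{x_j}$. It is divergence free, so
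$$U=\operatorname{div}_z\Psi,\qquad \Psi(z,z')=\int_0^T\sum_ja_j(t,z)K_{m,j}(X_tz-X_tz')\,dt.$$
Lemma 1(i) gives $\|\Psi(\cdot,z')\|_{L^2(\Omega)}\le C\sqrt{\ln m}$ and $\|S(\cdot,z')\|_{L^2(\Omega)}\le C$. Integration by parts in $z$ now yields $c\ln m\le C(\sigma_m+1)\sqrt{\ln m}$. ∎

For a homogeneous density $f_0=(2\pi)^{-3}\mathsf m(v)$, formula (8) reads
$$D_v=\frac{\kappa^2T}{(2\pi)^4}\iint\frac{\mathsf m(v)\mathsf m(w)}{|v-w|}\,dv\,dw,\qquad D_x=\frac{T^2}3D_v.$$

The Hilbert–Schmidt norm of the deflection kernel diverges, while its operator norm stays bounded. As a result, the size of the sampled deflection concentrates.

**Lemma 4 (Concentration).** *Let $Z_p$ be independent with density $f$ on $\Omega$. Let $h:\Omega^2\to\mathbb R^3$ be continuous, with $\int h(z,z')f(z')\,dz'=0$ for every $z$. Suppose that its operator norm on $L^2(f)$ is at most $B$ and that, for every $z$,*
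$$|h(z,z)|\le B,\qquad |h|\le BN^{2/3},\qquad \|h(z,\cdot)\|^2_{L^2(f)}+\|h(\cdot,z)\|^2_{L^2(f)}\le B\ln N.$$
*Then $Y_p=N^{-1/2}\sum_qh(Z_p,Z_q)$ and $\sigma=\|h\|_{L^2(f\otimes f)}$ satisfy $\mathbb E(\|Y\|_N-\sigma)^2\le C_B$.*

*Proof.* Write $h_{pq}=h(Z_p,Z_q)$. Dropping the terms $q=p$ changes $\|Y\|_N$ by at most $BN^{-1/2}$. After that,
$$\|Y\|_N^2=\Sigma_1+\Sigma_2,\qquad \Sigma_1=\frac1{N^2}\sum_{p\ne q}|h_{pq}|^2,\qquad \Sigma_2=\frac1{N^2}\sum_{p,q,l\ \rm distinct}h_{pq}\cdot h_{pl}.$$
We have $\mathbb E\Sigma_1=(1-1/N)\sigma^2$. In the variance of $\Sigma_1$, pairs that share one index contribute $O(N^{-1}\ln^2N)$, and pairs that share two contribute $O(N^{-2/3}\ln N)$.

In $\mathbb E\Sigma_2^2$, centring removes the term with indices $(p,q,l),(p',q',l')$ unless $\{q,l\}=\{q',l'\}$ or the two triples coincide as sets. Coinciding triples contribute $O(N^{-1}\ln^2N)$, by the Cauchy–Schwarz inequality. The remaining terms contribute at most $2\|h^*h\|^2_{\rm HS}\le2B^2\sigma^2$.

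Thus $\mathbb E(\|Y\|_N^2-\sigma^2)^2\le C_B(1+\sigma^2)$. To conclude, use $|y-\sigma|\le|y^2-\sigma^2|/\sigma$ if $\sigma\ge1$, and $|y-\sigma|^2\le|y^2-\sigma^2|$ otherwise. ∎

## 4. Error analysis of particle-in-Fourier

**Lemma 5 (Sampling inequalities).** *Suppose that each ball of radius $1/m$ contains at most $BN/m^3$ of the points $y_1,\dots,y_N\in\mathbb T^3$. For $1<r<\infty$, $u=\Pi_mu$ and $|\alpha|\in\{1,2\}$,*
$$\|(u(y_p))_p\|_{N,r}\le C\|u\|_{L^r},\qquad \Big\|\frac1N\sum_pc_p\,\partial^\alpha K_m(\cdot-y_p)\Big\|_{L^r}\le Cm^{|\alpha|-1}\|c\|_{N,r},$$
*where $C$ depends only on $B$ and $r$.*

*Proof.* Let $\phi$ be a Schwartz function with $\hat\phi=1$ on $[-1,1]^3$, and let $\phi_m$ be the periodization of $m^3\phi(m\,\cdot)$. Then
$$\int|\phi_m|\le C,\qquad \sup_x\frac1N\sum_p|\phi_m(\pm(x-y_p))|\le C.$$
Since $u=u*\phi_m$, Schur's test gives the first bound. It also gives $\|N^{-1}\sum_pc_p\phi_m(\cdot-y_p)\|_{L^r}\le C\|c\|_{N,r}$.

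Now convolve the last sum with $\partial^\alpha K_m$. For $|\alpha|=1$ this is a second-order Riesz transform followed by a cubic partial sum, and both are bounded on $L^r$ uniformly in $m$ [20]. By Bernstein's inequality, a further derivative costs a factor $Cm$. ∎

**Theorem 1 (Trajectory error of PIF).** *Assume (A1) and (A2), let $\beta<1/3$, and let $m_N\le m\le N^\beta$. Then the solution of (4) satisfies*
$$\mathbb E\big(\sqrt N\,e^\bullet-\sigma_m^\bullet(f_0)\big)^2\le C_\beta,\qquad\bullet\in\{x,v\}.$$

*Proof.* Put $\bar x_p=X_tZ_p$ and $\Delta_p=x_p-\bar x_p$. Let $\nu_N$ be the empirical measure of the $Z_p$, and let $\xi=\nu_N-f_0$. The particles move in the field $E+F$, where $F=\eta+W$, $\eta=\eta_1+\eta_2$ and
$$\eta_1=\Pi_mE-E,\qquad \eta_2=\int K_m(\cdot-X_tz')\,d\xi(z'),\qquad W=\frac1N\sum_q\big[K_m(\cdot-x_q)-K_m(\cdot-\bar x_q)\big].$$
We show that the error equals $Y_p(t)=\mathcal L_t\eta(Z_p)$ up to $O(N^{-1/2})$.

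*Step 1: the linear term.* Lemma 1(iii) and (5) give, for $j=0,1$,
$$\|\eta_1\|_{L^2H^{-1/2}}\le Cm^{-s-2}\le CN^{-1/2},\qquad \|\eta_1\|_{L^2C^j}\le Cm^{j-s},\qquad \mathbb E\|\eta\|^2_{L^2H^{-1}}\le \frac CN.\tag{9}$$
We have
$$Y_p(t)=\mathcal L_t\eta_1(Z_p)+\frac1N\sum_qh_{m,t}(Z_p,Z_q).$$
The first term has second moment at most $C/N$ by Lemma 1(i). Lemmas 3 and 4 apply to the second. Hence
$$\mathbb E\big(\sqrt N\|Y^\bullet(T)\|_N-\sigma_m^\bullet\big)^2\le C,\qquad \mathbb E\|Y(t)\|_N^2\le \frac{C\ln N}N.\tag{10}$$

*Step 2: the collective response.* For a particle vector $c$, let $W_c=-N^{-1}\sum_q(c_q\cdot\nabla)K_m(\cdot-\bar x_q)$. We claim that at each time
$$\mathbb E\|W_{Y^x}\|^2_{L^2}\le C/N.\tag{11}$$
For a retained mode $k\neq0$, the Fourier coefficient of $W_{Y^x}$ has modulus $|\int\varphi_k\,d\nu_N|$, where
$$\varphi_k=e^{-ik\cdot X_t}\,\frac k{|k|}\cdot\mathcal L_t^x\eta .$$
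By (7), $\sum_k|\int\varphi_kf_0|^2\le C\|\eta\|^2_{L^1H^{-1}}$. This has expectation at most $C/N$ by (9).

It remains to bound $\int\varphi_k\,d\xi$. The part due to the deterministic field $\eta_1$ has second moment at most $C/N^2$. The part due to $\eta_2$ is $N^{-2}\sum_{p,q}\Theta(Z_p,Z_q)$, where $\Theta$ is the kernel $e^{-ik\cdot X_tz}\frac k{|k|}\cdot\Gamma^x_{m,t}(z,z')$ centred in both variables.

By Lemma 3, both $\|\Theta\|^2_{L^2(f_0\otimes f_0)}$ and $|\Theta(z,z)|^2$ are at most $C\ln m$. Off-diagonal terms belonging to different unordered pairs are orthogonal, so the second moment is at most $CN^{-2}\ln m$. Summing over $O(m^3)$ modes proves (11), because $m^3\ln m\le CN$.

*Step 3: a good event.* Let $\gamma=(1-3\beta)/12$ and $r=\lceil1/\gamma\rceil$. Let $\mathcal A$ be the event on which:

- at all times, each ball of radius $1/m$ contains at most $BN/m^3$ of the points $\bar x_p$;
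- $\|\eta\|_{L^2C^j}\le m^{j-1}N^{-2\gamma}$ for $j=0,1$.

The density $\rho$ and the speeds are bounded. For large $B$, Chernoff's bound on a space-time grid of spacing $1/m$ shows that the first condition fails with probability at most $Cm^4e^{-N/m^3}$.

In the second condition, $\eta_1$ is negligible by (9), since $m^{1-s}\le N^{-1/5}$ and $2\gamma<1/6$. For $\eta_2$, Rosenthal's inequality, (5) and $m^3\le N$ give
$$\big(\mathbb E|\eta_2(t,x)|^r\big)^{1/r}\le C\sqrt{m/N}\le Cm^{-1}N^{-6\gamma}.$$
For $u=\Pi_mu$, Bernstein's inequality gives
$$\|u\|_{C^j}\le Cm^{j+3/r}\|u\|_{L^r}\le Cm^jN^\gamma\|u\|_{L^r}.\tag{12}$$
Markov's inequality now yields $\mathbb P(\mathcal A^c)\le CN^{-3}$. Since always $e\le Cm^2$, the event $\mathcal A^c$ contributes $O(1)$ to the expectation in the theorem. From now on we work on $\mathcal A$.

*Step 4: a uniform bound.* As long as $\max_p|\Delta_p|\le1/m$, Lemma 5 applies to all configurations $\bar x+\theta\Delta$ with $0\le\theta\le1$. Writing $W$ as an integral over $\theta$, we find
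$$\|(W(x_p))_p\|_{N,r}\le C\|W\|_{L^r}\le C\|\Delta\|_{N,r}.$$
Therefore $\|\ddot\Delta\|_{N,r}\le C\|\Delta\|_{N,r}+C\|\eta(t)\|_{C^0}$, and Gronwall's inequality gives $\|\Delta\|_{N,r}\le Cm^{-1}N^{-2\gamma}$. Using $\max_p|\Delta_p|\le N^{1/r}\|\Delta\|_{N,r}$ and (12), we obtain
$$\max_p|\Delta_p|\le Cm^{-1}N^{-\gamma},\qquad \|W\|_{C^1}\le CN^{-\gamma}.\tag{13}$$
By continuity, (13) holds on all of $[0,T]$. In particular, $\|F\|_{L^2C^1}\le CN^{-\gamma}$.

*Step 5: the remainder.* Let $\zeta=(\Delta,\dot\Delta)-Y$. Lemmas 2(i) and 5 give
$$\|\zeta(t)\|_N\le C\int_0^t\|W\|_{L^2}\,d\tau+CN^{-\gamma}\Big(\int_0^T\|\Delta\|_N^2\,d\tau\Big)^{1/2}.$$
Taylor's formula, Lemma 5 and (13) give
$$\|W-W_\Delta\|_{L^2}\le CN^{-\gamma}\|\Delta\|_N,\qquad \|W_\Delta-W_{Y^x}\|_{L^2}\le C\|\zeta\|_N.$$
Apply Gronwall's inequality, insert $\|\Delta\|_N\le\|Y\|_N+\|\zeta\|_N$, and absorb the small multiple of $\sup_t\|\zeta\|_N$. The result is
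$$\sup_t\|\zeta\|_N^2\le C\int_0^T\Big(\|W_{Y^x}\|^2_{L^2}+N^{-2\gamma}\|Y\|_N^2\Big)dt .$$
By (10) and (11), the right-hand side has expectation at most $C/N$. The theorem follows from (10). ∎

**Remark 1 (Field error and trajectory error).** The field noise $\eta_2$ has size $\sqrt{m/N}$ in $L^2$. A proof that bounds the trajectory error by the field error, as that of (1) does, therefore loses a power of $N$ here. Lemma 1 replaces $L^2$ by $H^{-1/2}$, where the noise diverges only logarithmically.

## 5. A lower bound for all field solvers

We construct random initial densities whose fine structure is a little stronger than the sampling noise. A method cannot separate the two, so it must either respond to the noise or miss a true field. In Sections 5.1 and 5.2, $f_*\in\mathcal U$ is a fixed $C^\infty$ density. The objects $E$, $\Phi$, $\mathcal L$ and $h_{n,T}$ refer to $f_*$, and constants may depend on it.

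### 5.1. Random initial densities

Set
$$m=m_N,\qquad n=\lceil m/\ln^2N\rceil,\qquad A=(\ln N)^{1/4},\qquad \epsilon=1/\ln N.$$
Let $\mathfrak H$ be the Hilbert space of real functions $\psi(t,x)$ with $\Pi_n\psi=\psi$, normed by
$$\|\psi\|_{\mathfrak H}=\frac{\sqrt N}A\,\|\psi\|_{L^2H^{-1/2}}.$$
Let $\mathcal R\psi(z)$ be $\int_0^T\psi(t,X_tz)\,dt$ minus its mean under $f_*$. Lemma 1(i) and the bound $\|\psi(t)\|_{C^j}\le C_jn^{j+2}\|\psi(t)\|_{H^{-1/2}}$ give
$$\|\mathcal R\psi\|_{L^2(\Omega)}\le\frac{CA}{\sqrt N}\|\psi\|_{\mathfrak H},\qquad \|\mathcal R\psi\|_{C^j(\Omega)}\le\frac{C_jA\,n^{j+2}}{\sqrt N}\|\psi\|_{\mathfrak H}.\tag{14}$$

Take an orthonormal basis $(\psi_l)$ of $\mathfrak H$ and independent standard Gaussian variables $\omega_l$, and define
$$g=\sum_l\omega_l\,\mathcal R\psi_l.$$
A bounded linear functional $\ell$ of $g$ has variance $\|\ell\circ\mathcal R\|^2$. Hence (14) implies
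$$\mathbb E\Big|\int_\Omega g\varphi\,dz\Big|^2\le\frac{CA^2}N\|\varphi\|^2_{L^2(\Omega)},\qquad \mathbb E|\partial^\alpha g(z)|^2\le\frac{C_\alpha A^2n^{2|\alpha|+4}}N.\tag{15}$$
In particular, the series converges almost surely in every $H^j(\Omega)$.

We measure $g$ in the norm
$$\|g\|_*=\max_{|\alpha|\le s}m^{s-|\alpha|}\|\partial^\alpha g\|_{L^\infty(\Omega)}.$$
The choice of $m$ and $n$ ensures that
$$N^{-1/2}m^sn^2\le C(\ln N)^{-4}.\tag{16}$$
Take a net in $\Omega$ of spacing $N^{-2}$. The Gaussian maximal inequality on the net and the embedding $H^{s+5}(\Omega)\subset C^{s+1}(\Omega)$ give
$$\mathbb E\|g\|_*\le CA(\ln N)^{1/2-4}+CN^{-2}m^s\,\mathbb E\|g\|_{H^{s+5}}\le C(\ln N)^{-3}.$$
Therefore
$$\mathbb P(\|g\|_*>\epsilon/2)\le C(\ln N)^{-2}.\tag{17}$$

On the event $\mathcal G=\{\|g\|_*\le\epsilon\}$, the function $f_g=(1+g)f_*$ is a density in $\mathcal U$. We denote its field and flow by $E^g$ and $\Phi^g$. Let $\pi_N$ be the law of $f_g$ conditioned on $\mathcal G$.

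We write $\mathbf P$ and $\mathbf E$ for the experiment in which $\omega$ is drawn conditionally on $\mathcal G$, and the $Z_p$ are then sampled independently from $f_g$. Finally, put
$$\mathcal Hg(z)=\int h_{n,T}(z,z')\,g(z')f_*(z')\,dz'.$$

**Lemma 6 (Linearization).** *On $\mathcal G$, we have $|X_T^g-X_T|\le1$ and $|\sigma^\bullet_m(f_g)-\sigma_n^\bullet(f_*)|\le CA$. Moreover,*
$$\mathbf E\big\|\big((\Phi_T^g-\Phi_T-\mathcal Hg)(Z_p)\big)_p\big\|_N^2\le \frac{CA^2}N.$$

*Proof.* Let $F=E^g-E$. On $\mathcal G$, Lemma 2(iii) gives $\|F\|_{L^\infty C^j}\le Cm^{j-s}$ for $j=0,1$. Hence $X^g-X=O(m^{-s})$, and the variational equation shows that the matrices $M$ of the two flows differ by $O(m^{1-s})$.

By (5), the two kernels $\Gamma_{m,T}$ then differ by $O(m^{3-s})=O(1)$. Since $|g|\le\epsilon$, it follows that $|\sigma_m^\bullet(f_g)-\sigma_m^\bullet(f_*)|\le C$. By Proposition 1(i), passing from $m$ to $n$ costs at most $C\sqrt{\ln\ln N}\le CA$.

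For the last claim, Lemma 2(i) gives
$$\Phi^g_T-\Phi_T=\mathcal L_TF+O(m^{1-2s}),$$
and $m^{1-2s}\le N^{-1/2}$ because $s\ge3$. Let $F_0=\mathcal E[X_{t\#}(gf_*)]$. Since $\int gf_*=0$, we have $\mathcal Hg=\mathcal L_T\Pi_nF_0$. By Lemma 1(i), it remains to bound the second moment of $\|F-\Pi_nF_0\|_{L^2H^{-1/2}}$ by $CA^2/N$.

First, Lemma 1(ii) and (15) give
$$\mathbb E\|F_0-\Pi_nF_0\|^2_{L^2H^{-1/2}}\le Cn^{-4}\,\mathbb E\|g\|^2_{L^2(\Omega)}\le \frac{CA^2}N.$$
Second, $F-F_0=\mathcal E[X^g_{t\#}f_g-X_{t\#}f_g]$. Lemma 2(ii), with datum $f_g$ and perturbation $-F$, gives
$$\|(F-F_0)(t)\|_{L^2}\le C\int_0^t\|F\|_{H^{-1}}\,d\tau .$$
By Gronwall's inequality, $\|F-F_0\|_{L^\infty L^2}\le C\|F_0\|_{L^1H^{-1}}$. The first bound in (15) gives
$$\mathbb E\|F_0(t)\|^2_{H^{-1}}\le \frac{CA^2}N\sum_{k\ne0}|k|^{-4}\le \frac{CA^2}N.$$
Conditioning on $\mathcal G$ increases these expectations by at most a factor of two. ∎

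### 5.2. An information inequality

**Lemma 7 (Estimating the linear response).** *Let $\bullet\in\{x,v\}$, $h=h^\bullet_{n,T}$ and $\sigma=\|h\|_{L^2(f_*\otimes f_*)}$. Let $u_p\in\mathbb R^3$ be measurable functions of the sample, and put $d_p=\mathcal H^\bullet g(Z_p)-u_p$. Then for $b\ge1$,*
$$\mathbf P\big(\sqrt N\|d\|_N<\sigma-2b\big)\le CA/b.$$

*Proof.* We may assume $\sigma>2b$. We integrate by parts as in the van Trees inequality, after inserting a cutoff that restricts to small errors.

*Step 1: integration by parts.* Fix the sample, and let $h_{p,i}=h_i(Z_p,\cdot)$ for $i=1,2,3$. Then $h_{p,i}=\mathcal R\psi_{p,i}$, where
$$\psi_{p,i}(t,y)=\kappa\big[M^\bullet_{T,t}(Z_p)K_n(X_tZ_p-y)\big]_i.$$
By (5) and $A^4=\ln N$,
$$\|\psi_{p,i}\|^2_{\mathfrak H}\le CNA^2,\qquad \|h_{p,i}\|_*\le Cm^sn^2.\tag{18}$$

Let $\partial_{p,i}$ be the derivative with respect to $g$ in the direction $h_{p,i}$, and let $G_{p,i}=\sum_l\omega_l\langle\psi_l,\psi_{p,i}\rangle_{\mathfrak H}$. For bounded Lipschitz functions $\Theta$ on $C^s(\Omega)$, Gaussian integration by parts along this direction gives
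$$\mathbb E[\partial_{p,i}\Theta(g)]=\mathbb E[\Theta(g)\,G_{p,i}].$$

Choose a $C^1$ function $\vartheta$ with values in $[0,1]$ and $|\vartheta'|\le2/b$, equal to one on $[0,\sigma-2b]$ and to zero on $[\sigma-b,\infty)$. Put
$$\chi_1=\vartheta(\sqrt N\|d\|_N),\qquad \chi_2=\min\big(1,(2-2\|g\|_*/\epsilon)_+\big),\qquad \chi=\chi_1\chi_2.$$
Apply the identity to $\Theta=d_{p,i}\,\chi\prod_q(1+g(Z_q))$, which vanishes outside $\mathcal G$. Integrate over the sample against $f_*^{\otimes N}$, sum over $i$, and average over $p$. This gives
$$\mathbf E[\chi Q]=\mathbf E\Big[\frac\chi N\sum_pd_p\cdot(G_p-S_p)\Big]-\mathbf E\Big[\frac1N\sum_{p,i}d_{p,i}\,\partial_{p,i}\chi\Big],\tag{19}$$
where
$$Q=\frac1N\sum_{p,i}\|h_{p,i}\|^2_{L^2(f_*)},\qquad S_p=\sum_q\frac{h(Z_p,Z_q)}{1+g(Z_q)}.$$

*Step 2: moment bounds.* Let $\Lambda$ be the norm of the operator $N^{-1}\sum_{p,i}h_{p,i}\otimes h_{p,i}$ on $L^2(f_*)$. We claim that
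$$\mathbf E|Q-\sigma^2|\le C,\qquad \mathbf E\Lambda\le C,\qquad \mathbf E\big|N^{-1/2}\|S\|_N-\sigma\big|\le C,\qquad \mathbf E\|G\|_N\le CA\sqrt N.\tag{20}$$

Given $g$, the quantity $Q$ is an average of independent terms bounded by $C\ln N$. Its mean is $(1+O(\epsilon))\sigma^2=\sigma^2+O(1)$, which proves the first bound.

The operator defining $\Lambda$ is likewise an average of independent terms, each of Hilbert–Schmidt norm at most $C\ln N$. Its mean has bounded operator norm by Lemma 3. This proves the second bound.

The kernel $h(z,z')/(1+g(z'))$ is centred under $f_g$, and its $L^2(f_g\otimes f_g)$ norm is $(1+O(\epsilon))\sigma$. Lemmas 3 and 4 therefore give the third bound.

Finally, for each $p$ the law of $(\omega,Z_p)$ has bounded density with respect to the product of the Gaussian law and $f_*$. The fourth bound follows from (18).

*Step 3: the cutoff terms.* Since $\partial_{p,i}d_{q,j}=\langle h_{p,i},h_{q,j}\rangle_{L^2(f_*)}$,
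$$\frac1N\sum_{p,i}d_{p,i}\,\partial_{p,i}\|d\|_N=\frac1{\|d\|_N}\Big\|\frac1N\sum_{p,i}d_{p,i}h_{p,i}\Big\|^2_{L^2(f_*)}\le\Lambda\|d\|_N.$$
The derivative of $\chi_1$ thus contributes at most $2\sigma b^{-1}\mathbf E\Lambda\le C\sigma$ to (19). By (16) and (18), the derivative of $\chi_2$ contributes at most $C\sigma\epsilon^{-1}N^{-1/2}m^sn^2\le C$.

On the support of $\chi$ we have $\sqrt N\|d\|_N\le\sigma-b$. The Cauchy–Schwarz inequality in $p$, together with (19) and (20), now gives
$$\sigma^2\,\mathbf E\chi\le(\sigma-b)\big(\sigma\,\mathbf E\chi+CA\big)+C\sigma.$$
Hence $\mathbf E\chi\le CA/b$. By (17), the probability in the lemma is at most $\mathbf E\chi+C(\ln N)^{-2}$. The last term is at most $CA/b$, because $b<\sigma\le C\sqrt{\ln N}$. ∎

### 5.3. The minimax error

**Theorem 2 (Lower bound).** *Assume (A1) and (A2), and let $f_*\in\mathcal U$ be $C^\infty$. The probability measures $\pi_N$ on $\mathcal U$ are supported within $C^s$-distance $C/\ln N$ of $f_*$. For every method and every $\lambda\ge1$,*
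$$\int\mathbb P_{f_0}\Big(\sqrt N\,e<\sigma_{m_N}(f_0)-\lambda(\ln N)^{1/4}\Big)\,d\pi_N(f_0)\le\frac C\lambda .$$
*The constant $C$ and the threshold for $N$ do not depend on the method.*

*Proof.* The statement about the support follows from $\|g\|_*\le\epsilon$. By conditioning on the random input, we may assume that the method is deterministic.

For the velocities, take $u_p=v_p-V_TZ_p$. For the positions, take the representative of $x_p-X_TZ_p$ in $[-\pi,\pi)^3$, and obtain $u_p$ by clipping each component to $[-1,1]$. Since $|X^g_T-X_T|\le1$ and $\pi-1>2$, the distance from $u_p$ to $(X_T^g-X_T)(Z_p)$ is at most the periodic distance from $x_p$ to $X^g_TZ_p$.

In both cases $u_p$ depends on the sample only, and
$$e^\bullet\ge\|d\|_N-\big\|\big((\Phi^g_T-\Phi_T-\mathcal Hg)(Z_p)\big)_p\big\|_N.$$
The number $\sigma$ of Lemma 7 differs from $\sigma_n^\bullet(f_*)$ by at most $C$, since the centring term is bounded. Apply Lemma 7 with $b=\lambda A$, and Lemma 6 with Markov's inequality. With probability at least $1-C/\lambda$,
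$$\sqrt N\,e^\bullet\ge\sigma^\bullet_m(f_g)-C\lambda A\qquad\text{for both values of }\bullet .$$
Add the two inequalities and rescale $\lambda$. ∎

**Corollary 1 (PIF is asymptotically minimax).** *Under (A1) and (A2), $e_N^{\rm opt}$ is of order $\sqrt{\ln N/N}$ uniformly on $\mathcal U$, and*
$$\lim_{N\to\infty}\ \inf_{\text{methods}}\ \sup_{f_0\in\mathcal U}\ \frac{\mathbb E_{f_0}\,e}{e_N^{\rm opt}(f_0)}=1 .$$
*The limit is attained by (4) with $m=m_N$. It is unchanged if the infimum is restricted to the NEOPIC schemes of [1, Section 5], with free architecture, weights and time step.*

*Proof.* The order of $e_N^{\rm opt}$ is given by Proposition 1(i). The set $\mathcal U$ contains a $C^\infty$ density, so Theorem 2 with $\lambda=(\ln N)^{1/8}$ gives the lower bound. Theorem 1 gives the upper bound.

By [1, Proposition 1], for each $m$ there is a NEOPIC operator that equals $\Pi_m\mathcal E[\mu]$ for every probability measure $\mu$. For fixed $N$, its leapfrog scheme converges to the solution of the smooth system (4) as $\Delta t\to0$, uniformly on the compact set $\Omega^N$. Choose $\Delta t$ so that the difference is at most $1/N$. ∎

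The worst case in Corollary 1 may change with $N$. The obstruction is also present for fixed, typical data.

**Corollary 2 (Generic data).** *Assume (A2), and fix one method for each $N$. For a residual set of $f_0\in\mathcal P^s$,*
$$\limsup_{N\to\infty}\frac{\mathbb E_{f_0}\,e}{e_N^{\rm opt}(f_0)}\ge1,\qquad\text{and hence}\qquad\limsup_{N\to\infty}\sqrt N\,\mathbb E_{f_0}\,e=\infty.$$

*Proof.* Let $O_j$ be the set of $f_0$ such that $\mathbb E_{f_0}e>(1-1/j)\,e_N^{\rm opt}(f_0)$ for some $N\ge j$. By Lemma 2(iii), the flow and $\sigma_m$ depend continuously on $f_0$. By Fatou's lemma, $\mathbb E_{f_0}e$ is lower semicontinuous. Thus $O_j$ is open. It is dense by Corollary 1 applied to balls, so $\bigcap_jO_j$ is residual. ∎

**Remark 2 (What training can gain).** By Theorem 1 and Proposition 1(i), PIF with any cutoff $m_N\le m\le N^\beta$, for fixed $\beta<1/3$, is within a constant factor of the minimax error. Under (A3), the cutoff $m=\lfloor N^\beta\rfloor$ with $1/(2s+4)<\beta<1/3$ gives
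$$\frac{\mathbb E\,e}{e_N^{\rm opt}}\longrightarrow\sqrt{(2s+4)\beta}.$$
Section 6 of [1] shows that training moves the noise response of a network towards that of its teacher. A network that copies such a finely resolved teacher exactly inherits this factor.

**Remark 3 (Scope of the lower bound).** The method in Theorem 2 may know $f_*$ and $\pi_N$, so it may have been trained on unlimited noise-free data from the distribution on which it is tested. The theorem does not cover quiet starts or methods that are given $f_0$ itself. Nor does it exclude a smaller error on a finite-dimensional family of data. For example, the zero field is exact at a homogeneous equilibrium.

## 6. Conclusions

For independently sampled particles and $C^s$ data with $s\ge3$ and bounded velocities, the minimax trajectory error in three dimensions is of order $\sqrt{\ln N/N}$. The model error in (1) can thus be removed by letting the solver grow with $N$, at the cost of exactly a factor $\sqrt{\ln N}$. A linear solver with about $N^{3/(2s+4)}$ modes is already optimal to leading order.

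These statements are asymptotic, and the logarithm grows slowly. They leave room for learning to improve the $O(N^{-1/2})$ correction, which may matter at practical particle numbers. They also leave room for gains in cost and for gains on narrow families of data. Open boundaries and time intervals that grow with $N$ are not treated here.

## Appendix A. The Landau constant

We prove parts (ii) and (iii) of Proposition 1.

**Change of cutoff.** Let $K(x)=x/(4\pi|x|^3)$, and let $\tilde K_m$ be the periodization of $K\mathbf 1_{1/m<|x|<1}$. With $j_0(r)=\sin r/r$, its nonzero Fourier coefficients are
$$\frac{-ik}{|k|^2}\big(j_0(|k|/m)-j_0(|k|)\big).$$
Since $|1-j_0(r)|\le r^2$ and $|j_0(r)|\le1/r$, we have $\|K_m-\tilde K_m\|_{H^{-1/2}}\le C$. By Lemma 1(i), replacing $K_m$ by $\tilde K_m$ changes $\sigma_m^\bullet$ by $O(1)$.

**Short time intervals.** Define the finite measure
$$d\varpi=\frac{f(t,x,v)f(t,x,w)}{|v-w|}\,dt\,dx\,dv\,dw.$$
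Each point $(t,x,v,w)$ determines a pair $z=\Phi_t^{-1}(x,v)$, $z'=\Phi_t^{-1}(x,w)$. Let $I$ be a sufficiently short interval, and let $a(t,z,z')\in\mathbb R^3$ be continuous. We claim that
$$\frac1{\ln m}\Big\|\int_Ia\cdot\tilde K_m(X_tz-X_tz')\,dt\Big\|^2_{L^2(f_0\otimes f_0)}\longrightarrow\frac1{4\pi}\int_{t\in I}|P_{v-w}\,a|^2\,d\varpi.\tag{21}$$

The squared norm is $2\iint\mathsf c(t,\tau)\,d\tau\,dt$, taken over $\tau>0$ with $t,t+\tau\in I$. Here $\mathsf c$ is the inner product of the integrands at times $t$ and $t+\tau$. We have $|\mathsf c|\le C\|\tilde K_m\|_{L^2}^2\le Cm$, so the range $\tau<1/m$ contributes $O(1)$.

For larger $\tau$, write the two states at time $t$ as $(x,v)$ and $(x-\tau y,w)$, and define $u$ by
$$X_{t+\tau,t}(x,v)-X_{t+\tau,t}(x-\tau y,w)=\tau(y+u).$$
Then $u=v-w+O(\tau)$ and $\partial_wu=-\mathrm{Id}+O(\tau)$, so $u$ can replace $w$ as a variable. For short $I$ the separation $\tau|y+u|$ is less than two, so no periodic image contributes. Let $a'$ be the amplitude at time $t+\tau$. By the homogeneity of $K$,
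$$\tau\,\mathsf c(t,\tau)=\int\big(a\cdot K(y)\big)\big(a'\cdot K(y+u)\big)\,f(t,x,v)f(t,x-\tau y,w)\,|\det\partial_uw|\,dy\,du\,dx\,dv,$$
where $|y|$ and $|y+u|$ are restricted to lie between $1/(m\tau)$ and $1/\tau$.

The integrand is dominated by $C|y|^{-2}|y+u|^{-2}\mathbf 1_{|u|+|v|\le C}$. This is integrable, because its integral in $y$ is at most $C/|u|$. Taking Fourier transforms gives
$$\int_{\mathbb R^3}K(y)\otimes K(y+u)\,dy=\nabla^2\frac{|u|}{8\pi}=\frac{P_u}{8\pi|u|}.$$
Hence $\tau\,\mathsf c$ is bounded, and as $\tau\to0$ and $m\tau\to\infty$ it converges to
$$\frac1{8\pi}\iiint\frac{|P_{v-w}\,a|^2}{|v-w|}\,f(t,x,v)f(t,x,w)\,dx\,dv\,dw.$$
Integrating against $d\tau/\tau$ and using dominated convergence in $t$ proves (21).

**Different time intervals.** Partition $[0,T]$ into finitely many disjoint short intervals $I_j$. Let $\Gamma_j$ be the contribution of $I_j$ to $\Gamma^\bullet_{m,T}$, with $\tilde K_m$ in place of $K_m$. Applying (21) to the rows of $\kappa M^\bullet_{T,t}$ gives
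$$\frac1{\ln m}\sum_j\|\Gamma_j\|^2\longrightarrow D_\bullet .$$

Let $\varpi_j$ be the image of $\varpi|_{t\in I_j}$ in the space of pairs $(z,z')$. It is carried by the pairs that meet during $I_j$. By (A3), the measures $\varpi_i$ and $\varpi_j$ are mutually singular for $i\ne j$. For every $\theta>0$ there is therefore a continuous $\chi:\Omega^2\to[0,1]$ with
$$\int\chi^2\,d\varpi_i+\int(1-\chi)^2\,d\varpi_j<\theta^2.$$
By (21) again,
$$|\langle\Gamma_i,\Gamma_j\rangle|\le\|\chi\Gamma_i\|\,\|\Gamma_j\|+\|\Gamma_i\|\,\|(1-\chi)\Gamma_j\|\le(C\theta+o(1))\ln m.$$
The cross terms are thus $o(\ln m)$, which proves (ii).

**Absence of recollisions.** Suppose that $\partial_vX_{t',t}$ has rank at least two whenever $t'\ne t$, and fix $(t,x,w)$. By the implicit function theorem, the solutions $(t',v)$ of $X_{t',t}(x,v)=X_{t',t}(x,w)$ with $t'\ne t$ lie locally on two-dimensional $C^1$ surfaces. Their projection to $v\in\mathbb R^3$ is a null set, so (A3) holds.

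If $f_0$ depends on at most one space coordinate, the motion in the other two directions is free, and the rank condition holds.

Finally, a nonzero vector in the kernel of $\partial_vX_{t',t}$ produces a nontrivial solution of $\ddot y=\kappa\nabla E\,y$ that vanishes at $t$ and $t'$. Wirtinger's inequality then gives
$$\int|\dot y|^2\le\frac{\kappa T^2\sup\|\nabla E\|}{\pi^2}\int|\dot y|^2 .$$
This is impossible if $\kappa T^2\sup\|\nabla E\|<\pi^2$, which proves (iii). ∎

## References

[1] S. Muralikrishnan, C. M. John, J. Kelling, M. Bussmann, R. Speck, P. Gibbon, NEOPIC: A neural operator framework for particle-based kinetic plasma simulations, arXiv:2610.40528.

[2] W. Braun, K. Hepp, The Vlasov dynamics and its fluctuations in the 1/N limit of interacting classical particles, Comm. Math. Phys. 56 (1977).

[3] D. Lazarovici, P. Pickl, A mean field limit for the Vlasov–Poisson system, Arch. Ration. Mech. Anal. 225 (2017).

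[4] Z. He, Z. Lin, The mean-field limit for the three-dimensional Coulomb system with independent initial data, arXiv:2612.42283.

[5] D. Merritt, Optimal smoothing for N-body codes, Astron. J. 111 (1996).

[6] P. Tranquilli, L. Ricketson, L. Chacón, A deterministic verification strategy for electrostatic particle-in-cell algorithms in arbitrary spatial dimensions using the method of manufactured solutions, J. Comput. Phys. 448 (2022).

[7] F. Deluzet, C. Guillet, J. Narski, A hierarchical sparse-grid particle method for the Vlasov–Poisson system, arXiv:2607.19898.

[8] L. Hernquist, J. E. Barnes, Are some N-body algorithms intrinsically less collisional than others?, Astrophys. J. 349 (1990).

[9] L. D. Landau, Die kinetische Gleichung für den Fall Coulombscher Wechselwirkung, Phys. Z. Sowjetunion 10 (1936).

[10] S. Chandrasekhar, The statistics of the gravitational field arising from a random distribution of stars. IV, Astrophys. J. 99 (1944).

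[11] M. Duerinckx, L. Saint-Raymond, Lenard–Balescu correction to mean-field theory, Probab. Math. Phys. 2 (2021).

[12] F. Golse, P.-L. Lions, B. Perthame, R. Sentis, Regularity of the moments of the solution of a transport equation, J. Funct. Anal. 76 (1988).

[13] P.-E. Jabin, L. Vega, A real space method for averaging lemmas, J. Math. Pures Appl. 83 (2004).

[14] J. T. Beale, A. Majda, Vortex methods. II: Higher order accuracy in two and three dimensions, Math. Comp. 39 (1982).

[15] D.-G. Long, Convergence of the random vortex method in two dimensions, J. Amer. Math. Soc. 1 (1988).

[16] R. D. Gill, B. Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, Bernoulli 1 (1995).

[17] G. K. Golubev, B. Y. Levit, Asymptotically efficient estimation in the Wicksell problem, Ann. Statist. 26 (1998).

[18] J. Batt, G. Rein, Global classical solutions of the periodic Vlasov–Poisson system in three dimensions, C. R. Acad. Sci. Paris Sér. I 313 (1991).

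[19] E. G. Evstatiev, B. A. Shadwick, Variational formulation of particle algorithms for kinetic plasma simulations, J. Comput. Phys. 245 (2013).

[20] L. Grafakos, Classical Fourier Analysis, 3rd ed., Springer, 2014, Chapters 4 and 5.
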